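# Lagrange multipliers for natural ordering cones with empty interior: Banach lattices, Orlicz spaces and Marcinkiewicz spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Banach lattices whose positive cone guarantees, for all continuously differentiable problems on Banach spaces, John's multiplier rule, the Fermat rule for Pareto minima and Gauvin's theorem on bounded multipliers. For a rearrangement invariant space on $\mathbb N$, $(0,1)$ or $(0,\infty)$, each of these statements forces the lower Boyd index to be infinite. For Orlicz and Marcinkiewicz spaces this condition is also sufficient, and the same criterion governs the semidefinite cone of an Orlicz class of compact operators. In particular, the three statements hold for some classical cones which have empty interior and are not even sequentially normally compact.

*Keywords:* Lagrange multipliers; Vector optimization; Banach lattices; Orlicz spaces; Boyd index

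## 1. Introduction

Two facts about smooth finite dimensional programs are used constantly. Every minimizer has nontrivial multipliers in the sense of John. Moreover, by a theorem of Gauvin [9], the Kuhn–Tucker multipliers form a nonempty bounded set exactly when the Mangasarian–Fromovitz condition holds. Both facts may fail in infinite dimension, and much depends on the cones involved.

Durea, Dutta and Tammer [7] extended Gauvin's theorem to the vector problem

$$(\mathcal P)\qquad \min f(x)\quad\text{subject to}\quad g(x)\in -Q,$$

where the values of $f$ are ordered by a cone $K$. Since natural ordering cones seldom have interior points, they also worked with the dually compact cones of Zheng and Ng [24]. They pointed out that natural cones may lack this property too. In fact, the positive cone of a Banach lattice is dually compact only if it has interior points (Remark 3.1).

Other general multiplier rules rest on related hypotheses: interior points of the recession cone [2], the compactly epi-Lipschitzian property [4], or finite codimensionality [15]. The weakest of the usual hypotheses on a cone is *sequential normal compactness* (SNC) [8,17], which says that weak\* null sequences in $Q^*$ are norm null. It prevents normalized approximate multipliers from vanishing in the limit.

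We ask for which natural ordering cones the finite dimensional conclusions hold for all $C^1$ data on all Banach spaces. The answers are as follows.

* For the positive cone of a Banach lattice $E$, they hold if and only if positive weak\* null sequences in $E^*$ are weakly null and every infinite dimensional closed sublattice of $E^*$ contains $\ell^1$ (Theorem 3.1).
* For a rearrangement invariant space on $\mathbb N$, $(0,1)$ or $(0,\infty)$, they hold only if the lower Boyd index is infinite (Theorem 4.1).
* For Orlicz and Marcinkiewicz spaces on these sets, an infinite lower Boyd index is also sufficient (Theorem 4.2). The Orlicz criterion carries over to semidefinite constraints (Theorem 5.1).

For example, the conclusions hold in the space of sequences whose decreasing rearrangement is $O(1/\log n)$. There the coordinate functionals are positive and weak\* null, so no limiting argument of SNC type applies.

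We know of no earlier example of this phenomenon within the usual axioms of set theory. For $Q=\{0\}$ it would require an infinite dimensional Banach space without proper dense operator ranges, that is, without an infinite dimensional separable quotient [22]. According to [18], the existence of such a space is independent of these axioms, relative to a measurable cardinal.

The closest result on lattices is due to Wnuk [23]. He characterized the dual positive Schur property, which is SNC of $E_+$, by the first of our two conditions together with the positive Schur property of $E^*$. Our quotient construction follows ideas of Johnson and Rosenthal [11] and of Hagler and Johnson [10]. The use of approximate eigenvectors of a doubling operator comes from Rosenthal's work on Krivine's theorem [21]. Here the multiplier rule itself will turn them into an exact eigenvector.

Section 2 fixes the properties under study and records the elementary relations between them. Banach lattices are treated in Section 3 and rearrangement invariant spaces in Section 4. Section 5 deals with semidefinite constraints, with $(\mathcal P)$ and with positive operators.

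## 2. Preliminaries

Throughout, $X,Y,Z$ are real Banach spaces and $U_X$ is the closed unit ball of $X$. The cones $K\subset Y$ and $Q\subset Z$ are closed, convex, pointed and different from $\{0\}$, with dual cones $K^*,Q^*$. The maps $f:X\to Y$ and $g:X\to Z$ are continuously Fréchet differentiable. A feasible point $\bar x$ is a local Pareto minimum of $(\mathcal P)$ if no feasible $x$ near $\bar x$ satisfies $f(x)-f(\bar x)\in-K\setminus\{0\}$.

For feasible $\bar x$ and $y^*\in K^*$ put

$$L_{y^*}=\{z^*\in Q^*\mid z^*(g(\bar x))=0,\ \ y^*\circ\nabla f(\bar x)+z^*\circ\nabla g(\bar x)=0\}.$$

We use the dual Mangasarian–Fromovitz condition and Robinson's condition:

$$(RC)\quad L_0=\{0\};\qquad\qquad (R)\quad \nabla g(\bar x)(X)+\mathbb R g(\bar x)+Q=Z.$$

When $g(\bar x)=0$, the sets $L_{y^*}$ and condition $(RC)$ are those of [7]. Clearly $(R)$ implies $(RC)$. We need three standard consequences of $(R)$.

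* For all small $z$, the inclusion $g(x)\in z-Q$ has a solution $x$, which tends to $\bar x$ as $z\to0$ [20].
* At a local minimum of a scalar problem ($Y=\mathbb R$, $K=\mathbb R_+$) one has $L_1\ne\emptyset$ [25].
* Every $L_{y^*}$ is bounded. Indeed, it is bounded below at each point of $Z$, and the uniform boundedness principle applies.

We also use Robinson's lemma [19]: if a closed convex subset of a product of two Banach spaces has a bounded projection on one factor, then its other projection has the same interior as the closure of that projection.

Consider the following properties of $Q$. In the first four, the space $X$ and the $C^1$ data are arbitrary.

* $(J)$ At every local minimum of a scalar problem $(\mathcal P)$ there are $\lambda\ge0$ and $z^*\in L_\lambda$, not both zero.
* $(F)$ At every unconstrained local Pareto minimum of $f:X\to Z$ with respect to $Q$, there is $z^*\in Q^*\setminus\{0\}$ with $z^*\circ\nabla f(\bar x)=0$.
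* $(B)$ At every local minimum of a scalar problem, $(RC)$ implies that $L_1$ is bounded.
* $(G)$ At every feasible point, $(RC)$ implies $(R)$.
* $(S)$ Every closed convex set $C\subset Z$ with $C+Q\subset C$ has a supporting hyperplane at each boundary point.

**Proposition 2.1.** *Property $(S)$ implies $(G)$, and $(G)$ implies $(J)$, $(F)$ and $(B)$.*

**Proof.** Assume $(S)$ and $(RC)$, and put $A(x,t)=\nabla g(\bar x)x+tg(\bar x)$. By $(RC)$, the set $\operatorname{cl}(A(U_{X\times\mathbb R})+Q)$ is not supported at $0$. Hence it is a neighborhood of $0$, and Robinson's lemma gives $(R)$.

Assume $(G)$. Properties $(J)$ and $(B)$ follow from the facts recalled above. If $(F)$ failed at $\bar x$, the map $f-f(\bar x)$ would satisfy $(RC)$, hence $(R)$. For $q\in Q\setminus\{0\}$ and small $t>0$ we could then solve $f(x)-f(\bar x)\in-tq-Q$ near $\bar x$, against minimality. □

The next construction is of a classical kind (cf. [13]).

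**Proposition 2.2.** *Let $T$ be a bounded linear surjection of $Z$ onto a Banach space $V$ with a normalized basis $(e_n)_{n\ge1}$. Suppose that, for $a\in V^*$,*

$$T^*a\in Q^*\iff a(e_n)\ge0\ \text{ for all } n. \tag{1}$$

*Then $Q$ has none of the five properties.*

**Proof.** Let $d_n(z)$ be the $n$th coordinate of $Tz$. Then $d_n\in Q^*$, and $\inf\|d_n\|>0$ because $T$ is onto. Put

$$v=\sum 2^{-n}e_n,\qquad X_0=T^{-1}(\mathbb Rv).$$

If $z^*\in Q^*$ vanishes on $X_0$, it vanishes on $\ker T$. Thus $z^*=T^*a$ with $a(e_n)\ge0$ and $a(v)=0$, so $z^*=0$.

The point $0$ minimizes $-2d_1(x)$ over $x\in X_0$ subject to $x\in-Q$, and we have just verified $(RC)$. Every $2^nd_n$ belongs to $L_1$. Hence $(B)$ fails.

Choose $e\in Z$ with $Te=\sum n2^{-n}e_n$. Then $e\notin X_0-Q$, since $2^nd_n(e)\to\infty$. So $(0,0)$ minimizes $t$ over $(x,t)\in X_0\times\mathbb R$ subject to $x-te\in-Q$. A multiplier $z^*$ must vanish on $X_0$, which gives $z^*=0$ and then $\lambda=0$. Hence $(J)$ fails.

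Finally, take a set $\Gamma$ and a bounded linear surjection $A:\ell^1(\Gamma)\to X_0$, and define

$$f(x)=Ax+\Big(\sum_\gamma x_\gamma^2\Big)e.$$

If $x\neq0$, then $f(x)\notin-Q$. Thus $0$ is a Pareto minimum, while $\nabla f(0)=A$. Hence $(F)$ fails. Proposition 2.1 covers $(G)$ and $(S)$. □

**Lemma 2.1.** *If $(S)$ fails, there is a weak\* null sequence of unit vectors $z_n^*\in Q^*$ with the following property. Whenever $\sum_k\|d_k-z^*_{n_k}\|<\infty$ for some subsequence, every bounded sequence of finite sums*

$$y_j^*=\sum_{k>j}a_{jk}d_k,\qquad 0\le a_{jk}\le2,$$

*is weak\* null.*

**Proof.** Let $0$ be an unsupported boundary point of a set $C$ as in $(S)$. Separating points near $0$ from $C$ gives unit functionals with $\inf_Cz_n^*\ge-2^{-n}$. They lie in $Q^*$ because $Q\subset C$.

A bounded sequence of functionals whose infima on $C$ tend to $0$ is weak\* null. Indeed, each of its weak\* cluster points is nonnegative on $C$, hence zero. This applies to $(z_n^*)$. It also applies to $\sum_{k>j}a_{jk}z^*_{n_k}$, whose distance from $y_j^*$ tends to $0$. □

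In particular, SNC cones have $(S)$.

**Lemma 2.2.** *Let $Q$ have $(S)$ and let $A:X\to Z$ be bounded and linear. If $\|z_n^*\circ A\|\to0$ for some unit vectors $z_n^*\in Q^*$, then $z^*\circ A=0$ for some $z^*\in Q^*\setminus\{0\}$.*

**Proof.** The infima of the $z_n^*$ on $\operatorname{cl}(A(U_X)+Q)$ tend to $0$. So $0$ is a boundary point of this set, and we take a supporting functional there. □

## 3. The case of Banach lattices

Let $E\ne\{0\}$ be a Banach lattice and $Q=E_+$. A disjoint sequence of nonzero elements of a Banach lattice is a 1-unconditional basic sequence. By James' theorem [14, I, Theorem 1.c.9], it is shrinking if and only if its closed span contains no isomorphic copy of $\ell^1$.

**Definition 3.1.** A disjoint sequence $(d_n)$ in $E^*_+\setminus\{0\}$ is *$w^*$-shrinking* if, for every $z\in E$,

$$\lim_{j\to\infty}\ \sup\big\{|z^*(z)|\ \big|\ z^*\in\operatorname{span}\{d_n\mid n>j\},\ \|z^*\|\le1\big\}=0 .$$

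Since $|z^*(z)|\le|z^*|(|z|)$, it suffices to test positive $z^*$ and $z$. The $d_n$ may always be normalized. A shrinking disjoint positive sequence is $w^*$-shrinking.

The disjointification in the next lemma is standard (cf. [5]).

**Lemma 3.1.** *Suppose that $E^*$ has order continuous norm. For every weak\* null sequence $(z_n^*)$ in $E_+^*$ there are a subsequence and a disjoint sequence $(d_k)$ in $E_+^*$ with $\sum\|d_k-z^*_{n_k}\|<\infty$.*

**Proof.** Order intervals of $E^*$ are weakly compact, and order bounded positive weakly null sequences in $E^*$ are norm null [1, Section 4.1]. For $u^*\ge0$, the sequence $z_n^*\wedge u^*$ is weak\* null and lies in $[0,u^*]$. It is therefore weakly null, hence norm null.

Pass to a subsequence with $\|z_j^*\wedge z_k^*\|\le4^{-k}$ for $j<k$, and put

$$d_k=\Big(z_k^*-\sum_{j\ne k}z_j^*\wedge z_k^*\Big)^+ .$$

Then $\|d_k-z_k^*\|\le k4^{-k}$. Also $d_k\le(z_k^*-z_j^*)^+$ for $j\ne k$, which gives disjointness. □

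**Theorem 3.1.** *For $Q=E_+$, each of $(J)$, $(F)$, $(B)$, $(G)$, $(S)$ is equivalent to each of the following:*

(i) *$E^*$ contains no $w^*$-shrinking sequence;*

(ii) *every weak\* null sequence in $E_+^*$ is weakly null, and every infinite dimensional closed sublattice of $E^*$ contains an isomorphic copy of $\ell^1$.*

**Proof.** Assume (i). Then $E^*$ has order continuous norm. Otherwise it would contain an order bounded disjoint positive sequence with norms bounded away from zero [16, Theorem 2.4.2]. Such a sequence is equivalent to the basis of $c_0$, hence shrinking.

*(i) implies $(S)$.* If $(S)$ fails, apply Lemma 3.1 to the sequence from Lemma 2.1. We may assume $\|d_k\|\ge1/2$. A positive combination of the $d_k$ of norm at most $1$ then has coefficients at most $2$. By Lemma 2.1, $(d_k)$ is $w^*$-shrinking, a contradiction.

*(i) implies (ii).* An infinite dimensional sublattice contains a disjoint sequence of nonzero positive elements. This sequence is not shrinking, so its closed span contains $\ell^1$.

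Suppose that a positive weak\* null sequence is not weakly null. Along a subsequence, some positive $z^{**}\in E^{**}$ is bounded away from zero on it. Lemma 3.1 then gives a disjoint positive weak\* null sequence with $z^{**}(d_k)\ge\delta>0$. It follows that

$$\delta\sum|a_k|\le\|z^{**}\|\,\Big\|\sum a_kd_k\Big\|,$$

so $(d_k)$ is $w^*$-shrinking. This is again a contradiction.

*(ii) implies (i).* Let $(d_n)$ be $w^*$-shrinking. Its bounded positive block sequences are weak\* null, hence weakly null. By splitting into positive and negative parts, all its bounded block sequences are weakly null. So $(d_n)$ is shrinking, and the closed sublattice it spans does not contain $\ell^1$.

*If (i) fails, all five properties fail.* Let $(d_n)$ be normalized and $w^*$-shrinking, with closed span $N$. Let $V\subset N^*$ be the closed span of the coordinate functionals $e_n$, which form a normalized 1-unconditional basis of $V$. For $z\in E$, let $Tz\in N^*$ be evaluation at $z$. Definition 3.1 says that $Tz=\sum d_n(z)e_n\in V$.

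Identify $a\in V^*$ with the sequence $a_n=a(e_n)$. Then $T^*a$ is the weak\* sum of $\sum a_nd_n$. For $a\ge0$ it is the supremum of the partial sums. Thus $T^*a^+$ and $T^*a^-$ lie in disjoint bands, which gives (1) and $|T^*a|=T^*|a|$. Consequently

$$\|T^*a\|\ge\sup_j\Big\|\sum_{n\le j}|a_n|d_n\Big\|\ge\|a\|.$$

So $T:E\to V$ is onto and Proposition 2.2 applies. Together with Proposition 2.1, this closes all the implications. □

**Remark 3.1.** Dual compactness of $E_+$ means that $\|z^*\|\le\max_{p\in P}z^*(p)$ on $E_+^*$ for some finite set $P$. One may replace $P$ by the single element $\sum_{p\in P}|p|$, so $E_+$ has interior points by [7, Proposition 2.1].

**Remark 3.2.** If $E$ has order continuous norm, bounded disjoint sequences in $E^*$ are weak\* null [16, Corollary 2.4.3]. Hence (i) fails for every infinite dimensional lattice of this kind.

## 4. The case of rearrangement invariant spaces

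Let $\Omega$ be $\mathbb N=\{1,2,\dots\}$, $(0,1)$ or $(0,\infty)$, with counting or Lebesgue measure $\mu$. Let $E$ be a rearrangement invariant Banach function space on $\Omega$ in the sense of [3], so that the Fatou property is included. We write $x^\downarrow$ for the decreasing rearrangement of $|x|$.

The associate space $E'$ is rearrangement invariant, embeds isometrically in $E^*$ and norms $E$. In both spaces, averaging over disjoint sets of finite measure does not increase the norm. Also $\|x\|\le2\|y\|$ whenever the distribution function of $x$ is at most twice that of $y$.

The fundamental function of $E$ is given by $\varphi(\mu(B))=\|1_B\|$. Let $h(m)$ be the supremum of $\|x_1+\dots+x_m\|$ over disjoint equimeasurable $x_i\in U_E\cap E_+$. The lower Boyd index $p_E\in[1,\infty]$ is given by

$$\frac1{p_E}=\lim_{m\to\infty}\frac{\log h(m)}{\log m}.$$

**Theorem 4.1.** *If $E_+$ has the equivalent properties of Theorem 3.1, then $p_E=\infty$.*

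**Proof.** Suppose that $h(2^k)\ge2^{\eta k}$ for some $\eta>0$ and all large $k$. We shall find a sublattice of $E^*$ isomorphic to $c_0$ or to $\ell^r$ with $1<r<\infty$.

*Step 1: a doubling operator.* Put $I_j=[2^j,2^{j+1})\cap\Omega$. Whenever $I_j$ and $I_{j+1}$ are nonempty, define on $I_j$

$$\sigma_0(t)=t+2^j,\qquad \sigma_1(t)=t+2^{j+1}.$$

These maps are injective, preserve measure and carry $I_j$ onto the two halves of $I_{j+1}$. Their domain is $\Omega$, except that it is $(0,1/2)$ when $\Omega=(0,1)$. Compositions with them are taken to be zero where undefined.

Define $W:E\to E$ by $Wx=x\circ\sigma_0+x\circ\sigma_1$, and put $D=W^*$. On step functions in $E'$,

$$D\sum c_j1_{I_j}=\sum c_j1_{I_{j+1}}.$$

*Step 2: slowly growing orbits.* Let $m=2^k$. By the Fatou property there are simple functions $x_i=\sum_lc_l1_{B_{il}}\in U_E\cap E_+$, $1\le i\le m$, with $\|\sum x_i\|>h(m)/2$. Here the sets $B_{il}$ are disjoint, and $\mu(B_{il})$ is finite and independent of $i$.

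Take a nonnegative $w\in U_{E'}$ with $\int w\sum x_i>h(m)/2$. Average it over each set $\bigcup_iB_{il}$ and set it to zero elsewhere. The result is a sum of disjoint equimeasurable functions $y_1,\dots,y_m$ with

$$\Big\|\sum y_i\Big\|\le1,\qquad \|y_1\|\ge\int y_1x_1>\frac{h(m)}{2m}.$$

Put $y=\sum_jy_1^\downarrow(2^j)1_{I_j}$. Then $y\ge y_1^\downarrow$, and the distribution function of $y$ is at most twice that of $y_1$. If $\Omega=(0,1)$, then $y$ is supported in $(0,2^{-k})$.

For $0\le l\le k$, the distribution function of $D^ly$ is $2^l$ times that of $y$. So the numbers $a_l=\|D^ly\|$ satisfy

$$a_l\le a_{l+1}\le2a_l\quad(l<k),\qquad a_k/a_0\le4\cdot2^{(1-\eta)k}.$$

*Step 3: an eigenvector.* Let $\psi_k$ be the piecewise affine function on $[0,1]$ with $\psi_k(l/k)=k^{-1}\log_2(a_l/a_0)$. These functions are nondecreasing and 1-Lipschitz. A subsequence converges uniformly to some $\psi$ with $\psi(0)=0$ and $\psi(1)\le1-\eta$. Choose $t_0\in(0,1)$ at which $\psi'(t_0)$ exists and is less than $1$, and put $\lambda=2^{\psi'(t_0)}\in[1,2)$.

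Fix $\delta\in(0,1)$ and then a sufficiently small $\theta>0$. Put $l_0=\lfloor kt_0\rfloor$ and $L=\lfloor k\theta\rfloor$. For large $k$ in the subsequence we have $0\le l_0-L<l_0+L<k$ and

$$a_{l_0\pm L}\le\lambda^{\pm L}\,2^{\delta L/2}\,a_{l_0}.$$

Consider the positive functional

$$u=\sum_{l=-L}^{L-1}\lambda^{-l}2^{-\delta|l|}D^{l_0+l}y .$$

In $Du-\lambda u$, the terms with $|l|<L$ have a sum of modulus at most $\lambda(2^\delta-1)u$. The two end terms have total norm at most $3\lambda2^{-\delta L/2}a_{l_0}$. Since $\|u\|\ge a_{l_0}$,

$$\|Du-\lambda u\|\le\lambda\big(2^\delta-1+3\cdot2^{-\delta L/2}\big)\|u\| .$$

The factor on the right can be made arbitrarily small. Lemma 2.2 gives $z^*\in E_+^*$ with

$$\|z^*\|=1,\qquad z^*\circ W=\lambda z^*. \tag{2}$$

If $\Omega=(0,1)$, each $u$ vanishes on $I_{-1}$. In this case we apply the lemma to $(x,x')\mapsto Wx-\lambda x+x'1_{I_{-1}}$, so that $z^*$ also annihilates the functions supported in $I_{-1}$. A function supported in $I_j$, $j<-1$, equals $Wx'$ for some $x'\in E$ supported in $I_{j+1}$. By (2) and induction, $z^*(x)$ depends only on the values of $x$ near $0$.

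*Step 4: the sublattice.* For a binary word $s=s_1\dots s_k$ put

$$\sigma_s=\sigma_{s_1}\circ\dots\circ\sigma_{s_k},\qquad z_s^*(x)=z^*(x\circ\sigma_s).$$

By (2),

$$z^*_{s0}+z^*_{s1}=\lambda z_s^*. \tag{3}$$

Call a set of words an antichain if none of them is a prefix of another. The corresponding maps $\sigma_s$ have disjoint ranges, so the functionals $z_s^*$ are disjoint.

The norm of the sum of the $z_s^*$ over a finite antichain depends only on its cardinality. To see this, let $s(1),\dots,s(n)$ and $t(1),\dots,t(n)$ be antichains, and let $\Omega'$ be the common domain of the maps involved. Then $z^*(x)=z^*(x1_{\Omega'})$ for all $x$. Given $x\in E$, define $x'$ by $x'\circ\sigma_{t(i)}=x\circ\sigma_{s(i)}$ on $\Omega'$, and by zero elsewhere. Then $\|x'\|\le\|x\|$ and $\sum z^*_{t(i)}(x')=\sum z^*_{s(i)}(x)$. Symmetry proves the assertion.

Denote this norm by $b(n)$. It is nondecreasing in $n$, and $b(2^k)=\lambda^k$ by (3). Let $d_j=z_s^*$, where $s$ consists of $j$ zeros followed by a one. The $d_j$ are disjoint unit vectors.

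If $\lambda=1$, their finite sums are bounded, so they span $c_0$. Otherwise write $\lambda=2^{1/r}$ with $1<r<\infty$. For finitely many integers $k_j\ge0$, (3) shows that $\sum_j\lambda^{k_j}d_j$ is a sum over an antichain of cardinality $\sum_j2^{k_j}$. Its norm is therefore within a factor $\lambda$ of

$$\Big(\sum_j(\lambda^{k_j})^r\Big)^{1/r}.$$

By scaling arbitrary coefficients and rounding their moduli to powers of $\lambda$, we see that $(d_j)$ is equivalent to the basis of $\ell^r$. Both alternatives contradict Theorem 3.1(ii). □

We turn to the converse for two classical families.

* Let $\Phi$ be an increasing convex bijection of $[0,\infty)$, and put $\rho(x)=\int\Phi(|x|)\,d\mu$. The *Orlicz space* $L^\Phi$ (written $\ell^\Phi$ on $\mathbb N$) has unit ball $\{\rho\le1\}$.
* Let $\varphi$ be an increasing concave bijection of $[0,\infty)$. The *Marcinkiewicz space* $M_\varphi$ has fundamental function $\varphi$ and norm

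$$\|x\|=\sup_{0<\mu(B)<\infty}\frac{\varphi(\mu(B))}{\mu(B)}\int_B|x|\,d\mu .$$

We use the following assumption on the fundamental function.

$(A_\varphi)$ For every $\varepsilon>0$ there is $C_\varepsilon$ such that $\varphi(t)\le C_\varepsilon(t/s)^\varepsilon\varphi(s)$ whenever $0<s\le t<\infty$ are measures of subsets of $\Omega$.

Put $H(m)=\sup\{\|x_1\vee\dots\vee x_m\|\mid x_i\in U_E\cap E_+\}$.

**Lemma 4.1.** *Let $E$ be an Orlicz or a Marcinkiewicz space satisfying $(A_\varphi)$. Then $H(m)=O(m^\varepsilon)$ for every $\varepsilon>0$. In the Marcinkiewicz case there is $C$ such that, for all measurable $x$,*

$$\|x\|_w:=\sup_{\tau>0}\tau\,\varphi(\mu\{|x|>\tau\})\le\|x\|\le C\|x\|_w. \tag{4}$$

**Proof.** Let $x=x_1\vee\dots\vee x_m$ with $x_i\in U_E\cap E_+$, and let $\kappa=C_\varepsilon m^\varepsilon$.

In the Orlicz case, $\Phi(\tau)\le1/t$ is equivalent to $\tau\varphi(t)\le1$. If $t$ and $mt$ are measures of sets, it therefore implies $\Phi(\tau/\kappa)\le1/(mt)$. For a positive value $\tau$ of $x$, choose $t$ as follows.

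* On $(0,\infty)$, take $t=1/\Phi(\tau)$.
* On $\mathbb N$, where $\Phi(\tau)\le1$, take $t=\lfloor1/\Phi(\tau)\rfloor$.
* On $(0,1)$, take $t=\min\{1/m,1/\Phi(\tau)\}$.

Since $\rho(x)\le m$, each case gives $\rho(x/\kappa)\le2$. Hence $\|x\|\le2\kappa$.

In the Marcinkiewicz case, the first inequality of (4) is immediate. For any measurable $v$ and $s\le t$ as in $(A_\varphi)$,

$$v^\downarrow(s)\le\frac{\|v\|_w}{\varphi(s)}\le C_{1/2}\Big(\frac ts\Big)^{1/2}\frac{\|v\|_w}{\varphi(t)}.$$

Integrating or summing over $s\le t$ gives the second inequality. Finally, $\mu\{x>\tau\}\le m\max_i\mu\{x_i>\tau\}$, so $\|x\|_w\le\kappa$. □

**Theorem 4.2.** *Let $E$ be an Orlicz or a Marcinkiewicz space on $\Omega$, as defined above. The following are equivalent:*

(i) *$E_+$ has one, and hence all, of $(J)$, $(F)$, $(B)$, $(G)$, $(S)$;*

(ii) *$p_E=\infty$;*

(iii) *$(A_\varphi)$ holds.*

**Proof.** Theorem 4.1 shows that (i) implies (ii). The inequality $\varphi(t)\le h(m)\varphi(s)$, for $t\le ms$, shows that (ii) implies (iii).

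Assume (iii), and suppose that $(d_n)$ is a normalized $w^*$-shrinking sequence. By Theorem 3.1 it suffices to reach a contradiction.

*Step 1: large sums of blocks.* We claim that for each $m\ge2$ there are disjoint positive $z^*_{m,1},\dots,z^*_{m,m}$ in the unit ball of $\operatorname{span}\{d_n\mid n>m\}$ whose sum has norm greater than $m/2$. If this failed for some $m$, induction on $k$ would give

$$\|d_{m+1}+\dots+d_{m+m^k}\|\le(m/2)^k .$$

Evaluate this sum at the supremum of positive vectors which almost norm its terms. This shows that its norm is at least $m^k/H(m^k)$. So $H(m^k)\ge2^k$ for all $k$, contrary to Lemma 4.1.

*Step 2: disjoint test functions.* Choose $x_m\in U_E\cap E_+$ with $\sum_iz^*_{m,i}(x_m)>m/2$. We can split $x_m$ into disjointly supported parts $x_{m,i}$ such that

$$\sum_iz^*_{m,i}(x_{m,i})>m/2. \tag{5}$$

Indeed, for disjoint $u^*,v^*\ge0$ and $x\ge0$, the Riesz–Kantorovich formula gives $0\le y\le x$ with $u^*(x-y)+v^*(y)$ arbitrarily small. For $B=\{y>x/2\}$, the number $u^*(x1_{\Omega\setminus B})+v^*(x1_B)$ is at most twice as large. Repeating this operation yields (5).

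Call $i$ *good* for $m$ if $z^*_{m,i}(x_{m,i})\ge1/4$. Each term in (5) is at most $1$, so more than $m/3$ indices are good.

We shall find $u\in E_+$, $c>0$ and pairs $(m_l,i_l)$ such that

$$m_l\to\infty,\qquad z^*_{m_l,i_l}(u)\ge c . \tag{6}$$

This contradicts Definition 3.1.

*Step 3: Orlicz spaces.* Since $\sum_i\rho(x_{m,i})\le1$, some good index satisfies $\rho(x_{m,i})\le3/m$. Choose such an index $i_l$ for $m_l=2^l$, and put $u=\sup_lx_{m_l,i_l}$. Then $\rho(u)\le3$, so $u\in E$ and (6) holds.

*Step 4: Marcinkiewicz spaces.* For $k\in\mathbb Z$ put $w_k=\varphi^{-1}(2^{-k})$. Concavity gives $w_{k+1}\le w_k/2$. For $x\ge0$ define

$$r_k(x)=\mu\{2^k<x\le2^{k+1}\}/w_k .$$

For $A\subset\mathbb Z$, let $x^A$ be the restriction of $x$ to $\bigcup_{k\in A}\{2^k<x\le2^{k+1}\}$. By (4),

$$\sum_ir_k(x_{m,i})=r_k(x_m)\le1\qquad(k\in\mathbb Z). \tag{7}$$

Moreover, for any nonnegative measurable functions $v_l$,

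$$\sup_k\sum_lr_k(v_l)\le1\quad\Longrightarrow\quad\sup_lv_l\in E. \tag{8}$$

Indeed, $\mu\{\sup_lv_l>2^k\}\le\sum_{j\ge k}w_j\le2w_k$, so $\|\sup_lv_l\|_w\le4$.

Define the sets and the finitely additive measures

$$A_{m,i}=\{k\mid r_k(x_{m,i})>m^{-1/2}\},\qquad \nu_{m,i}(A)=z^*_{m,i}(x_{m,i}^A)\quad(A\subset\mathbb Z).$$

Each $\nu_{m,i}$ is nonnegative and has mass at most $1$.

Suppose first that, for infinitely many $m$, some $i$ satisfies $\nu_{m,i}(\mathbb Z\setminus A_{m,i})\ge1/8$. Choose such pairs $(m_l,i_l)$ with $\sum m_l^{-1/2}\le1$. By (8), the supremum $u$ of the functions $x_{m_l,i_l}^{\mathbb Z\setminus A_{m_l,i_l}}$ lies in $E$. It satisfies (6).

In the remaining case, $\nu_{m,i}(A_{m,i})\ge1/8$ for all large $m$ and all good $i$. We claim that there are disjoint sets $B_l\subset\mathbb Z$, pairs $(m_l,i_l)$ and $c>0$ with

$$\nu_{m_l,i_l}(B_l)\ge c. \tag{9}$$

If not, $\sup_{m,i}\nu_{m,i}(B_l)\to0$ for every disjoint sequence $(B_l)$. Apply the Bartle–Dunford–Schwartz theorem in its finitely additive form [6, Section I.5] to the $\ell^\infty$-valued measure $(\nu_{m,i})_{m,i}$. It provides a finite, nonnegative, finitely additive measure $\nu$ such that $\sup_{m,i}\nu_{m,i}(A)\to0$ as $\nu(A)\to0$.

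By (7), for fixed $m$ each $k$ belongs to at most $\sqrt m$ of the sets $A_{m,i}$. Hence some good index satisfies $\nu(A_{m,i})\le3\nu(\mathbb Z)/\sqrt m$. For large $m$ this is incompatible with $\nu_{m,i}(A_{m,i})\ge1/8$, and (9) follows.

A fixed pair can occur only finitely often in (9), so $m_l\to\infty$. The sets $B_l$ are disjoint, so (7) and (8) give $u=\sup_lx_{m_l,i_l}^{B_l}\in E$. Again (6) holds. □

**Example 4.1.** On $\mathbb N$, the function $\varphi(t)=\log(1+t)$ satisfies $(A_\varphi)$. So all five properties hold for the positive cone of

$$M_\varphi=\{x\mid \sup_nx^\downarrow(n)\log(1+n)<\infty\}.$$

They also hold in $\ell^\Phi$ when $\Phi(\tau)=e^{-1/\tau}$ near $0$. Every sequence space in Theorem 4.2 is contained in $c_0$. Its coordinate functionals are thus positive, weak\* null and of constant norm, so its cone is **not SNC**.

On $(0,1)$, the five properties hold in the space of subgaussian functions, given by $\Phi(\tau)=e^{\tau^2}-1$. They all fail in weak $L^p$ for $1<p<\infty$.

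**Remark 4.1.** All the cones in Theorem 4.2 have empty interior. An interior point would make $H$ bounded, whereas the ratios $\varphi(t)/\varphi(s)$ are unbounded.

The converse of Theorem 4.1 is false for general rearrangement invariant spaces. If a concave bijection $\varphi$ satisfies $(A_\varphi)$, the Lorentz norm $\int_0^\infty\varphi(\mu\{|x|>\tau\})\,d\tau$ has $p_E=\infty$. But it is order continuous, so Remark 3.2 applies.

## 5. Applications

We first consider semidefinite constraints. Let $\mathcal S^\Phi$ be the space of compact self-adjoint operators on $\ell^2$ whose eigenvalue sequence belongs to $\ell^\Phi$, with the norm of that sequence. It is not a lattice. In any orthonormal basis, the map $\operatorname{diag}:\mathcal S^\Phi\to\ell^\Phi$ is a positive contraction, and the diagonal operators give it a positive isometric right inverse.

**Theorem 5.1.** *Let $Q$ be the positive semidefinite cone of $\mathcal S^\Phi$. If $\ell^\Phi$ has infinite lower Boyd index, then $Q$ has all five properties. Otherwise it has none.*

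**Proof.** If the index is finite, the proof of Theorem 3.1 provides a surjection $T$ defined on $\ell^\Phi$ and satisfying (1). Proposition 2.2 then applies to $T\circ\operatorname{diag}$.

Let the index be infinite and suppose that $(S)$ fails. Take $(z_n^*)$ from Lemma 2.1 and fix $\varepsilon>0$. For an orthogonal projection $P$ write $z^*[P](x)=z^*(PxP)$.

*Step 1.* There is $k$ such that

$$n\ge k,\quad x\ge0,\quad\operatorname{tr}\Phi(x)\le2^{-k}\quad\Longrightarrow\quad z_n^*(x)\le\varepsilon. \tag{10}$$

Otherwise choose a violating pair $(n_k,x_k)$ for each $k\ge1$. The eigenvalues of all the $x_k$ together form an element of $\ell^\Phi$. For $j\in\mathbb Z$, let $P_j$ project onto the span of all their eigenvectors with eigenvalue greater than $2^j$, and put $u=\sum_j2^jP_j$.

The $i$th largest eigenvalue of $u$ is at most twice the $i$th largest of the pooled eigenvalues, so $u\in\mathcal S^\Phi$. Also

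$$x_k\le\sum_j2^j1_{(2^j,\infty)}(x_k)\le u .$$

Thus $z^*_{n_k}(u)>\varepsilon$ for all $k$, although $(z_n^*)$ is weak\* null.

*Step 2.* For each $n\ge k$ there is a finite rank projection $P$ with $\|z_n^*[I-P]\|\le2\varepsilon$. Otherwise, orthogonally to any finite dimensional subspace, we can find $x\ge0$ with $\|x\|\le1$ and $z_n^*(x)>2\varepsilon$. By (10), some finite rank spectral truncation of $x$ still has value greater than $\varepsilon$. Adding $m$ mutually orthogonal operators of this kind gives $m\varepsilon\le H(m)$, against Lemma 4.1.

*Step 3.* Let $P_0$ be any finite rank projection. For large $n$ we have $\|z_n^*[P_0]\|\le\varepsilon$. Enlarge the projection $P$ of Step 2 so that $P\ge P_0$, and put $R=P-P_0$.

For $x\ge0$ with $\|x\|\le1$, the form $\beta(a,b)=\frac12z_n^*(axb+bxa)$ on bounded self-adjoint operators is positive semidefinite. The Cauchy–Schwarz inequality gives

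$$|z_n^*(x)-z_n^*(RxR)|=|\beta(P_0+(I-P),\,I+R)|\le2(1+\sqrt2)\sqrt\varepsilon .$$

Hence $\|z_n^*-z_n^*[R]\|\le10\sqrt\varepsilon$.

By induction we obtain a subsequence and mutually orthogonal finite rank projections $R_l$ such that $d_l=z^*_{n_l}[R_l]$ satisfies $\|d_l-z^*_{n_l}\|\le2^{-l}$. Each $d_l$ is represented by a positive matrix on the range of $R_l$. Choose an orthonormal basis which diagonalizes all these matrices. Then $d_l=d_l'\circ\operatorname{diag}$, where the $d_l'$ are disjoint positive functionals on $\ell^\Phi$ of norm at least $1/2$. By Lemma 2.1 they are $w^*$-shrinking. This contradicts Theorems 3.1 and 4.2. □

To return to $(\mathcal P)$ we must combine two cones.

**Lemma 5.1.** *If $K$ and $Q$ have $(S)$, so does $K\times Q$.*

**Proof.** Let $C\subset Y\times Z$ be closed and convex, with $C+K\times Q\subset C$. Suppose that $0\in C$ is not a support point. Then $0$ is not a support point of $C_1=C\cap(Y\times U_Z)$ either. By $(S)$ for $K$ and Robinson's lemma, the projection of $C_1$ on $Y$ contains a ball $\delta U_Y$.

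Let $z^*$ be nonnegative on $C_0=\{z\mid(0,z)\in C\}$. The convex function $y\mapsto\inf\{z^*(z)\mid(y,z)\in C_1\}$ is bounded near $0$ and vanishes at $0$. If $-y^*$ is a subgradient at $0$, then $(y^*,z^*)$ is nonnegative on $C_1$, so $z^*=0$. By $(S)$ for $Q$, we get $0\in\operatorname{int}C_0$.

For small $(y,z)$, choose $(y,z')\in C$ with $\|z'\|\le\|y\|/\delta$. Then $(0,z-z')\in C$, and so $\frac12(y,z)\in C$. Thus $0\in\operatorname{int}C$. □

The next theorem gives the equivalences of [7, Corollary 3.2] for Pareto minima, with $(R)$ as the primal condition. It requires no interior points, no dual compactness and no weak\* sequential compactness of dual balls.

**Theorem 5.2.** *Let $K$ and $Q$ have $(S)$. For instance, each may be an SNC cone, or a cone from Theorem 4.2 or 5.1 with infinite index. Let $\bar x$ be a local Pareto minimum of $(\mathcal P)$ with $C^1$ data. Then there are $y^*\in K^*$ and $z^*\in L_{y^*}$, not both zero. Moreover, the following are equivalent:*

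(i) *$(R)$ holds;*

(ii) *$(RC)$ holds;*

(iii) *$L_{y^*}$ is nonempty and bounded for some $y^*\in K^*\setminus\{0\}$.*

**Proof.** If there were no nonzero pair, the map $(f-f(\bar x),g)$ would satisfy $(RC)$ for the cone $K\times Q$. By Lemma 5.1 and Proposition 2.1 it would satisfy $(R)$. For $k\in K\setminus\{0\}$ and small $t>0$, there would be feasible points near $\bar x$ with $f(x)-f(\bar x)\in-tk-K$. This is impossible.

Assertions (i) and (ii) are equivalent by $(G)$. Under these conditions the pair just found has $y^*\ne0$, and $L_{y^*}$ is bounded. Finally, $L_{y^*}+L_0\subset L_{y^*}$, so (iii) implies (ii). □

Krein's eigenvector theorem for cones with interior points [12] extends as well.

**Corollary 5.1.** *Let the Banach lattice $E$ satisfy the conditions of Theorem 3.1. For every positive operator $T$ on $E$, with spectral radius $r$, there is $z^*\in E_+^*\setminus\{0\}$ such that $T^*z^*=rz^*$.*

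**Proof.** The spectral radius of a positive operator belongs to its spectrum [16, Section 4.1]. So the positive operators $(\lambda-T^*)^{-1}$ have norms tending to infinity as $\lambda\downarrow r$. Normalizing their values at suitable positive unit vectors gives positive unit vectors $z_n^*$ with $(r-T^*)z_n^*\to0$. Apply Lemma 2.2. □

## 6. Conclusions

For $C^1$ data and the positive cone of a Banach lattice, the existence and the boundedness of multipliers are governed by one property of the dual lattice. For the Orlicz and Marcinkiewicz spaces considered here, this property is an infinite lower Boyd index, and it is strictly weaker than sequential normal compactness.

The positive results have two limitations. The multipliers belong to the full dual and may have singular parts. Also, for a lattice cone with $(S)$ and empty interior, $(RC)$ can hold only if $X$ is nonseparable. Indeed, if $(x_n)$ is dense in $U_X$, then under $(RC)$ no nonzero positive functional vanishes at $|g(\bar x)|+\sum2^{-n}|\nabla g(\bar x)x_n|$, and $(S)$ makes this element an interior point.

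## References

[1] C.D. Aliprantis, O. Burkinshaw, Positive Operators, Springer, 2006.

[2] M. Bachir, J. Blot, Lagrange multipliers in locally convex spaces, arXiv:2305.06736.

[3] C. Bennett, R. Sharpley, Interpolation of Operators, Academic Press, 1988.

[4] J.M. Borwein, Y. Lucet, B.S. Mordukhovich, Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Anal. 7 (2000) 375–393.

[5] Y. Deng, M. O'Brien, V.G. Troitsky, Unbounded norm convergence in Banach lattices, Positivity 21 (2017) 963–974.

[6] J. Diestel, J.J. Uhl, Vector Measures, Amer. Math. Soc., 1977.

[7] M. Durea, J. Dutta, Chr. Tammer, Bounded sets of Lagrange multipliers for vector optimization problems in infinite dimension, J. Math. Anal. Appl. 348 (2008) 589–606.

[8] M. Fabian, B.S. Mordukhovich, Sequential normal compactness versus topological normal compactness in variational analysis, Nonlinear Anal. 54 (2003) 1057–1067.

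[9] J. Gauvin, A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming, Math. Program. 12 (1977) 136–138.

[10] J. Hagler, W.B. Johnson, On Banach spaces whose dual balls are not weak\* sequentially compact, Israel J. Math. 28 (1977) 325–330.

[11] W.B. Johnson, H.P. Rosenthal, On $w^*$-basic sequences and their applications to the study of Banach spaces, Studia Math. 43 (1972) 77–92.

[12] M.G. Krein, M.A. Rutman, Linear operators leaving invariant a cone in a Banach space, Uspekhi Mat. Nauk 3 (1948) 3–95.

[13] S. Kurcyusz, On the existence and nonexistence of Lagrange multipliers in Banach spaces, J. Optim. Theory Appl. 20 (1976) 81–110.

[14] J. Lindenstrauss, L. Tzafriri, Classical Banach Spaces I, II, Springer, 1977, 1979.

[15] X. Liu, Q. Lü, H. Zhang, X. Zhang, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.

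[16] P. Meyer-Nieberg, Banach Lattices, Springer, 1991.

[17] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation I, II, Springer, 2006.

[18] OpenAI, Relative independence of the separable quotient problem, preprint, 2026, github.com/openai/math.

[19] S.M. Robinson, Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976) 130–143.

[20] S.M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, SIAM J. Numer. Anal. 13 (1976) 497–513.

[21] H.P. Rosenthal, On a theorem of J.L. Krivine concerning block finite representability of $\ell^p$ in general Banach spaces, J. Funct. Anal. 28 (1978) 197–225.

[22] S.A. Saxon, A. Wilansky, The equivalence of some Banach space problems, Colloq. Math. 37 (1977) 217–226.

[23] W. Wnuk, On the dual positive Schur property in Banach lattices, Positivity 17 (2013) 759–773.

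[24] X.Y. Zheng, K.F. Ng, The Fermat rule for multifunctions on Banach spaces, Math. Program. 104 (2005) 69–90.

[25] J. Zowe, S. Kurcyusz, Regularity and stability for the mathematical programming problem in Banach spaces, Appl. Math. Optim. 5 (1979) 49–62.
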